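# Break-even values for Bernoulli bandits with covariates

Claude

*Autonomous unpublished manuscript*

AMS subject classifications. Primary 62L05; Secondary 62C10.

Keywords and phrases: Sequential allocation, covariates, logistic model, break-even value, value of information.

## SUMMARY

Each of $n$ subjects is assigned to one of two Bernoulli arms, with the aim of maximizing the expected number of successes. Success probabilities are logistic functions of a covariate, and the intercept of one arm is unknown. Clayton (1987) proved for $n=1$, and conjectured for all $n$, that the unknown arm is optimal below a break-even value of the covariate and the known arm above it. We prove this for $n=2$, and for every $n$ when successes are rare in an explicit sense. The two-stage break-even value also determines exactly where the unknown arm is uniquely optimal at every horizon $n\ge2$. The unrestricted conjecture is false: for each $n\ge7$, the optimal arm can be prescribed at will on two disjoint compact sets of covariates. Finally, the conjectured break-even value for the known arm always exists if and only if $n\le2$.

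## 1. Introduction

In a clinical trial comparing a new treatment with a standard one, a subject given the new treatment supplies information that benefits later subjects. When subjects differ, both the cost and the amount of this information depend on who is treated. A simple rule would give the new treatment to exactly those subjects whose prognosis is poor enough. We ask when a rule of this form is optimal.

We use the model of Clayton (1987). Subjects arrive one at a time, with covariates drawn independently from a known distribution $G$. A subject's covariate $s$ is seen just before an arm is pulled. The success probabilities on arms 1 and 2 are
$$\rho(s)=\frac{e^{\alpha+s}}{1+e^{\alpha+s}},\qquad \lambda(s)=\frac{e^{c+s}}{1+e^{c+s}},$$
where $c$ is known and $\alpha$ has prior distribution $R$.

With $n$ subjects to treat and current covariate $s$, let $W_n^i(s,R,c)$ be the greatest expected number of successes among strategies that begin with arm $i$. Put
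$$\Delta_n(s)=\Delta_n(s,R,c)=W_n^1(s,R,c)-W_n^2(s,R,c).$$
This function is continuous in $s$ and $c$. Arm 1 is optimal when $\Delta_n\ge0$, and arm 2 when $\Delta_n\le0$. A *break-even value* is a number $\Sigma_n\in[-\infty,\infty]$ such that arm 1 is optimal for $s<\Sigma_n$ and arm 2 is optimal for $s>\Sigma_n$.

Clayton proved that $\Sigma_1$ exists (his Theorem 3.1 and Corollary 3.1). He also proved that $\Delta_n\ge\Delta_1$, so that arm 1 is optimal below $\Sigma_1$ at every horizon (his Theorem 3.3 and Corollary 3.2). He conjectured that $\Sigma_n$ exists for every $n$, and treated $n=2$ for one family with two-point $R$ and $G$. A journal article on the same subject is Clayton (1989). It was not available to us, and all our references are to the 1987 report.

Without covariates, break-even values for the known arm go back to Bradt, Johnson and Karlin (1956); see also Berry and Fristedt (1979) and Yu (2011). With covariates, Woodroofe (1979) and Sarkar (1991) established asymptotic optimality of myopic rules. Goldenshluger and Zeevi (2009) and Perchet and Rigollet (2013) obtained minimax regret rates, and Kim, Lai and Xu (2021) review the subject. Wu, Guo and Liu (2018) bound the regret of rules that experiment when an observed variable makes experimenting cheap. These results on covariates do not determine the exact finite-horizon rule, and we know of no earlier resolution of Clayton's conjecture.

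In Section 2 we sharpen the inequality $\Delta_n\ge\Delta_1$. In Section 3 we prove that $\Sigma_n$ exists for $n=2$ and, when successes are rare, for all $n$. We then show that for $n\ge7$ some restriction is necessary. Section 4 treats two further conjectures of Clayton. Whether $\Sigma_n$ always exists for $3\le n\le6$ is left open.

## 2. Properties of the optimal worth

Throughout, $s$ is the current covariate and $t$ is a later one. Write
$$x=e^{\alpha-c},\quad u=e^{c+s},\quad v=e^{c+t},\quad \lambda=\frac{u}{1+u},\quad \kappa=\lambda(t)=\frac{v}{1+v}.$$
We regard
$$\rho_s=\frac{xu}{1+xu},\qquad p_s=1-\rho_s,\qquad d_s=\rho_s-\lambda=\lambda(x-1)p_s$$
as functions of $x$, and $R$ as a distribution for $x$. For a finite measure $\mu$, write $\mu[f]=\int f\,d\mu$, and let $L\mu$ be the measure with density $L$ relative to $\mu$.

Consider a strategy for $k$ subjects whose covariates have not yet been seen. Its *gain function* $f(x)$ is its expected number of successes given $x$, less $k\int\kappa\,dG$. Equivalently, $f$ is the expected sum of $d_t$ over the pulls of arm 1. Thus $|f|\le k$ and
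$$f=(x-1)\psi_f,\qquad 0\le\psi_f\le k\int\kappa p_t\,dG(t), \tag{2.1}$$
where $\psi_f$ is the expected sum of $\kappa p_t$ over those pulls. Since $f$ has the sign of $x-1$,
$$\mu[Lf]\le L(1)\mu[f]\quad\text{for nonincreasing }L, \tag{2.2}$$
and the reverse inequality holds for nondecreasing $L$. The same is true with $d_s$ in place of $f$.

Let $V_k(\mu)=\max_f\mu[f]$, the maximum being over gain functions of horizon $k$. We call a maximizer *optimal for $\mu$*. The function $V_k$ is nonnegative, positively homogeneous and subadditive. Backward induction gives $V_0=0$ and $V_{k+1}(\mu)=\int U_{k+1}(t,\mu)\,dG(t)$, where
$$\begin{aligned}U_{k+1}(t,\mu)&=\max\{V_k(\mu),\ \mu[d_t]+V_k(\rho_t\mu)+V_k(p_t\mu)\}\\ &\ge V_k(\mu)+\mu[d_t]^+ .\end{aligned} \tag{2.3}$$
In this notation,
$$\Delta_{k+1}(s)=R[d_s]+I_k(s),\qquad I_k(s)=V_k(\rho_sR)+V_k(p_sR)-V_k(R). \tag{2.4}$$
Here $R[d_s]=\Delta_1(s)$, and $I_k(s)$ is the value of the information in the current pull. Subadditivity gives $I_k\ge0$, which is Clayton's inequality. The following lemma records the one-stage facts we need.

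**Lemma 2.1:** Suppose $R[d_s]\le0$. Then $R[p_sd_t]\le0$ for all $t$, and $R[d_t]\le0$ for $t>s$. Both inequalities are strict if $R$ is not degenerate. Moreover,
$$I_1(s)=\int i(t)\,dG(t),\qquad i(t)=\min\{R[\rho_sd_t]^+,\,-R[p_sd_t]\}. \tag{2.5}$$

**Proof:** We have $p_sd_t=(\kappa/\lambda)p_td_s$ and $d_t=(\kappa/\lambda)(p_t/p_s)d_s$. The function $p_t$ is strictly decreasing in $x$, and so is $p_t/p_s$ when $t>s$. The inequalities and their strictness now follow as in (2.2).

For (2.5), use $V_1(\mu)=\int\mu[d_t]^+dG(t)$ and the identity $A^++B^+-(A+B)^+=\min\{A^+,-B\}$, valid for $B\le0$. ////

The next theorem says that a pull which is immediately unprofitable yields information worth at least as much over any longer horizon as over a single further subject.

**Theorem 2.1:** If $\Delta_1(s)\le0$, then $\Delta_n(s)\ge\Delta_2(s)$ for all $n\ge2$.

**Proof:** We let the observation at $s$ stand in for the next one. This is a simulation argument in the manner of Blackwell (1953), and the identities used to change the odds of a coin are of the kind found in logistic Bernoulli factories (Huber, 2017).

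Fix $t$, and write $V=V_{n-2}$ and $U=U_{n-1}(t,\cdot)$. By (2.4) and (2.5), it is enough to prove
$$Y:=U(\rho_sR)+U(p_sR)-U(R)\ge i(t).$$
If $U(R)=V(R)$, then (2.3) and subadditivity give $Y\ge R[\rho_sd_t]^+\ge i(t)$. We may therefore assume that
$$U(R)=R[d_t]+V(\rho_tR)+V(p_tR).$$

Suppose first that $t\le s$, and put $\tau=v/u$. Then
$$\rho_t=\tau\rho_s+(1-\tau)\rho_s\rho_t,\qquad p_t=p_s+(1-\tau)\rho_sp_t .$$
We have $U(p_sR)\ge V(p_sR)$. Averaging the two entries of the maximum in (2.3) gives
$$U(\rho_sR)\ge R[\rho_sd_t]+\tau V(\rho_sR)+(1-\tau)\{V(\rho_s\rho_tR)+V(\rho_sp_tR)\}$$
when $R[\rho_sd_t]\le0$. When $R[\rho_sd_t]>0$, the same bound follows from the second entry and subadditivity. Applying subadditivity to the two identities, we obtain
$$Y\ge R[\rho_sd_t]-R[d_t]=-R[p_sd_t]\ge i(t).$$

Suppose next that $t>s$, and put $\tau=u/v$. Now
$$\rho_t=\rho_s+(1-\tau)p_s\rho_t,\qquad p_t=\tau p_s+(1-\tau)p_sp_t .$$
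From (2.3), $U(\rho_sR)\ge V(\rho_sR)+R[\rho_sd_t]^+$ and
$$U(p_sR)\ge\tau V(p_sR)+(1-\tau)\{R[p_sd_t]+V(p_s\rho_tR)+V(p_sp_tR)\}.$$
Subadditivity yields
$$Y\ge R[\rho_sd_t]^+-R[(\rho_s+\tau p_s)d_t].$$
Finally, $(\rho_s+\tau p_s)d_t=(\tau\kappa/\lambda)d_s$ and $R[d_s]\le0$. Hence $Y\ge R[\rho_sd_t]^+\ge i(t)$. ////

## 3. The sign of $\Delta_n$

Suppose a continuous function is positive immediately to the left of each of its roots. Then it cannot be negative at one point and nonnegative at a later point, as one sees by considering the first root after the earlier point. Thus $\Sigma_n$ exists if $\Delta_n$ is positive immediately to the left of each root.

To check this, it is convenient to work with
$$D_n(s)=\frac{\Delta_n(s)}{\lambda(s)(1-\lambda(s))}.$$

**Lemma 3.1:** Let $f$, $g$ and $h$ be gain functions of horizon $n-1$ that are optimal for $\rho_sR$, $p_sR$ and $R$, respectively. If
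$$(1-\lambda)^2R[h-g]<R[d_s^2(1+f-g)], \tag{3.1}$$
then $D_n(s')>D_n(s)$ for all $s'<s$ sufficiently near $s$.

**Proof:** Put $q(s')=R[d_{s'}+\rho_{s'}f+p_{s'}g-h]$. Then $q\le\Delta_n$, with equality at $s$, and
$$q'(s)=R[\rho_sp_s(1+f-g)]-\lambda(1-\lambda).$$
Substituting $\rho_sp_s=\lambda(1-\lambda)+(1-2\lambda)d_s-d_s^2$ gives
$$q'(s)-(1-2\lambda)q(s)=\lambda^2R[f-h]+(1-\lambda)^2R[h-g]-R[d_s^2(1+f-g)].$$
Since $R[f-h]\le0$, this is negative by (3.1). The logarithmic derivative of $\lambda(1-\lambda)$ is $1-2\lambda$, so $q/\{\lambda(1-\lambda)\}$ has a negative derivative at $s$. ////

**Theorem 3.1:** For every $G$, every $c$ and every nondegenerate $R$, there is a $\Sigma_2\in[-\infty,\infty]$ such that $\Delta_2(s)>0$ for $s<\Sigma_2$ and $\Delta_2(s)<0$ for $s>\Sigma_2$.

**Remark:** If $R$ is degenerate, then $\Delta_n=\Delta_1$ has constant sign, and a break-even value exists trivially.

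**Proof:** By Lemma 2.1, the set $\{s:\Delta_1(s)\le0\}$ is an upper half-line, possibly empty or the whole line. Outside it, $\Delta_2\ge\Delta_1>0$. We show that $D_2$ is strictly decreasing on this set. It suffices to verify (3.1) at each of its points, for then the maximum of $D_2$ over a compact subinterval can occur only at the left endpoint.

So let $R[d_s]\le0$. Define
$$H=\{t:R[d_t]>0\},\qquad J=\{t:R[\rho_sd_t]>0\}.$$
Lemma 2.1 gives $H\subset(-\infty,s)$, and (2.2) gives $H\subset J$. We may take
$$f=\int_Jd_t\,dG(t),\qquad g=0,\qquad h=\int_Hd_t\,dG(t).$$
Since $1-\lambda=p_s+d_s$ and $R[p_sh]\le0$,
$$(1-\lambda)^2R[h]\le(1-\lambda)R[d_sh]=R[d_s^2(\psi_h/\lambda+h)].$$
The equality uses $p_sh=d_s\psi_h/\lambda$. Inequality (3.1) follows, because for every $x$,
$$1+f-h-\frac{\psi_h}{\lambda}=\int_H\Big(1-\frac{\kappa p_t}{\lambda}\Big)dG+\int_{J\setminus H}(1+d_t)\,dG+G(J^c)>0.\quad////$$

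**Corollary 3.1:** Let $R$ be nondegenerate. Arm 1 is uniquely optimal at $s$ for every horizon $n\ge2$ if and only if $s<\Sigma_2$. Moreover $\Sigma_2\ge\Sigma_1$, with strict inequality whenever $\Sigma_1$ is a finite point of the support of $G$.

**Proof:** Let $s<\Sigma_2$. If $\Delta_1(s)>0$, then $\Delta_n(s)>0$ by (2.4). Otherwise $\Delta_n(s)\ge\Delta_2(s)>0$ by Theorem 2.1. The converse is the case $n=2$, and $\Sigma_2\ge\Sigma_1$ follows from $\Delta_2\ge\Delta_1$.

At $s=\Sigma_1$ we have $R[d_s]=0$, so $i(s)=R[d_s^2]>0$. The function $i$ is continuous and nonnegative. Hence $\Delta_2(s)=\int i\,dG>0$ if $s$ is in the support of $G$. ////

We turn to a full break-even theorem for arbitrary horizons.

**Theorem 3.2:** Let $n\ge2$, and let $R$ be nondegenerate with $Ee^{3\alpha}<\infty$. If
$$(n-1)\left(e^c+\frac{E[e^\alpha(e^\alpha-e^c)^2]}{E[(e^\alpha-e^c)^2]}\right)\int e^t\,dG(t)\le\frac1{10}, \tag{3.2}$$
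then $\Sigma_n$ exists.

For any such $n$ and $R$, any $c$, and any $G$ with $\int e^tdG<\infty$, condition (3.2) holds once $G$ is shifted far enough to the left. We show below that $1/10$ cannot be replaced by any number greater than 1.

For the proof, put
$$k=n-1,\quad M=k\int v\,dG,\quad \bar x=\frac{R[x(x-1)^2]}{R[(x-1)^2]},\quad N=M\bar x,\quad \gamma=\frac59 .$$
Condition (3.2) says that $M+N\le1/10$. By (2.1), $\psi_f\le M$ for every gain function of horizon at most $k$. Define
$$\theta(\mu)=\mu[x-1],\qquad Q(\mu)=\mu[(x-1)^2],\qquad A_j(\mu)=\theta(\mu)+V_j(x\mu).$$
Let $\mathcal D$ be the set of measures $LR$ with $L$ positive, bounded and nonincreasing. Chebyshev's covariance inequality, applied under the measure $(x-1)^2R$, gives
$$\mu[x(x-1)^2]\le\bar x\,Q(\mu)\qquad(\mu\in\mathcal D). \tag{3.3}$$
The following lemma limits how much experimenting an optimal strategy can do.

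**Lemma 3.2:** Assume the hypotheses of Theorem 3.2. Let $\mu\in\mathcal D$ and $0\le j\le k$. Let $h$ be the gain function of the optimal strategy of horizon $j$ for $\mu$ that breaks ties in favor of arm 2. Then
$$\mu[(x-1+\gamma)h]\le\gamma A_j(\mu)^+ .$$

**Proof:** The case $j=0$ is trivial. Assume the result for some $j<k$, and consider horizon $j+1$. Write $h=\int h^t\,dG(t)$, where $h^t$ is the gain given that the first covariate is $t$. If arm 2 is pulled at $t$, the induction hypothesis gives
$$\mu[(x-1+\gamma)h^t]\le\gamma A_j(\mu)^+ .$$
We claim that if arm 1 is pulled at $t$, then
$$A_j(\mu)\ge0\quad\text{and}\quad \mu[(x-1+\gamma)h^t]\le\gamma\{A_j(\mu)+\mu[xd_t]\}. \tag{3.4}$$
By (2.3), $A_{j+1}(\mu)\ge A_j(\mu)+\int\mu[xd_t]^+dG$. The claim therefore completes the induction on integrating over $t$.

To prove the claim, put $\mu_0=p_t\mu$, so that $\mu=(1+xv)\mu_0$. Abbreviate $\theta(\mu_0)$, $Q(\mu_0)$ and $A_j(\mu_0)$ to $\theta$, $Q$ and $A$. We have
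$$h^t=d_t+\rho_th_1+p_th_0,$$
where $h_1$ is optimal for $x\mu_0$ and $h_0$ is optimal for $\mu_0$. Put
$$B=\mu_0[xh_1],\qquad T=\mu_0[x(x-1)h_1].$$
Then $A=\theta+B$, and $0\le T\le NQ$ by (3.3).

Since arm 1 is pulled, $\mu[h^t]\ge V_j(\mu)$. We use this twice. First, $V_j(\mu)\ge\mu[\kappa h_1+(1-\kappa)h_0]$, so
$$0\le\mu[d_t]+\mu[d_t(h_1-h_0)]\le\kappa(\theta+MQ).$$
Second, $V_j(\mu)\ge\mu[h_0]\ge\mu_0[h_0]$ by (2.2), so $\kappa\theta+vB\ge0$. As $\kappa/v=1-\kappa$, these two facts give
$$\theta\ge-MQ,\qquad A\ge\kappa\theta\ge-\kappa MQ. \tag{3.5}$$
Using $h_1$ for the measure $x\mu$, we obtain
$$A_j(\mu)\ge\mu[x-1+xh_1]=(1+v)A+v(Q+T). \tag{3.6}$$
By (3.5), the right side is at least $v(1-M)Q\ge0$. This is the first part of (3.4).

Next, the induction hypothesis for $\mu_0$, together with $A^+\le A+vMQ$, gives
$$\begin{aligned}\mu[(x-1+\gamma)h^t]&=\kappa Q+vT+\gamma(\kappa\theta+vB)+\mu_0[(x-1+\gamma)h_0]\\ &\le\kappa Q+vT+\gamma(\kappa\theta+vB+A+vMQ).\end{aligned}$$
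Also $\mu[xd_t]=\kappa(Q+\theta)$. By (3.6), the right side of the second inequality in (3.4) therefore exceeds its left side by at least
$$\begin{aligned}\gamma v(\theta+Q-MQ)-(1-\gamma)(\kappa Q+vT)&\ge vQ\{\gamma(1-2M)-(1-\gamma)(1+N)\}\\ &=vQ(1-10M-4N)/9\ \ge\ 0.\quad////\end{aligned}$$

**Proof of Theorem 3.2:** Let $\Delta_n(s)=0$, and let $f,g,h$ be as in Lemma 3.1. It suffices to prove (3.1).

Put $\mu_z=(1+z(x-1))p_sR$ for $0\le z\le1$. Then
$$\mu_0=p_sR,\qquad(1+u)\mu_\lambda=R,\qquad u\mu_1=\rho_sR,$$
and $\mu_z\in\mathcal D$ for $z\le\lambda$. Write $\theta=\theta(\mu_0)$ and $Q=Q(\mu_0)>0$. Since $\lambda\theta=\Delta_1(s)\le\Delta_n(s)$, we have $\theta\le0$.

The function $F(z)=V_k(\mu_z)$ is a maximum of affine functions whose slopes lie in $[0,MQ]$. Hence
$$P:=\{F(\lambda)-F(0)\}/\lambda\in[0,MQ].$$
We obtain an upper bound on $P$ from Lemma 3.2, and a conflicting lower bound from the failure of (3.1).

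By (2.4),
$$0=\Delta_n(s)/u=(1-\lambda)\theta+F(1)-F(0)-P.$$
Thus $A_k(\mu_0)=F(0)+P+\lambda\theta\le F(0)+P$. By (2.1) and (3.3), $V_k(x\mu_z)\le V_k(x\mu_0)+zNQ$. Since $\theta(\mu_z)=\theta+zQ$, it follows that
$$A_k(\mu_z)^+\le F(0)+P+z(1+N)Q.$$
For $z\le\lambda$, let $h_z$ be the gain function of Lemma 3.2 for $\mu_z$ and horizon $k$. Wherever $F$ is differentiable, $F'(z)=\mu_0[(x-1)h_z]$. Since $(x-1)h_z\ge0$ and $F(z)\ge F(0)$,
$$(1-\lambda)F'(z)\le\mu_z[(x-1)h_z]\le\gamma\{A_k(\mu_z)^+-F(z)\}\le\gamma\{P+z(1+N)Q\}.$$
Averaging over $0\le z\le\lambda$ gives
$$(1-\lambda-\gamma)P\le\tfrac12\gamma(1+N)\lambda Q. \tag{3.7}$$

Now suppose that (3.1) fails. By (2.2), $R[g]\ge(1+u)F(0)$, so $R[h-g]\le uP$. Also $|f-g|\le M(1+x)$. Consequently
$$P\ge u\,\mu_0[p_s(x-1)^2(1+f-g)]\ge u(1-M-N)Q(p_s\mu_0)\ge ruQ,$$
where $r=0.9/(1+u\bar x)$. The second step uses (3.3), and the third uses Jensen's inequality and (3.3).

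Because $P\le MQ$, we have $ru\le M$. Hence $0.9-r=ru\bar x\le N$, so that $r\ge0.8+M$. Therefore
$$P\ge0.8\,uQ,\qquad u\le\frac{M}{0.8+M}\le\frac19,\qquad\lambda\le\frac1{10}.$$
On the other hand, (3.7) and $\lambda=u(1-\lambda)$ now give
$$P\le\frac{\gamma(1+N)}2\cdot\frac{1-\lambda}{1-\lambda-\gamma}\,uQ\le\frac{11}{36}\cdot\frac{81}{31}\,uQ=\frac{99}{124}\,uQ<0.8\,uQ.$$
This contradiction proves (3.1). ////

We next show that $\Sigma_n$ need not exist. Under the priors we use, arm 1 is very probably a slight improvement on arm 2, and is otherwise almost useless.

**Lemma 3.3:** Let $n\ge3$, and let $G$ have bounded support. Put
$$m=\int\kappa(1-\kappa)\,dG,\qquad b=1+(n-2)m.$$
Let $a\in(0,1)$ be such that $\kappa\ge a-m$ almost surely under $G$, and put $w=1/(b-a)$. Let $\nu_\epsilon$ give mass 1 to $x=\epsilon$ and mass $w/\epsilon$ to $x=1+\epsilon$, and let $R_\epsilon=\nu_\epsilon/(1+w/\epsilon)$.

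As $\epsilon\to0$, the quantity $w^{-1}(1+w/\epsilon)\Delta_j(s,R_\epsilon,c)$ converges uniformly for $s$ in compact sets. For $1\le j<n$ the limit is
$$\lambda\{a-(n-1-j)m-\lambda\}, \tag{3.8}$$
and for $j=n$ it is
$$\Gamma(\lambda)=\lambda(a+m-\lambda)-\int\kappa\min\{\lambda(b-\kappa),(a-\kappa)^+\}\,dG. \tag{3.9}$$

**Proof:** The functions $\psi_f$ are defined at $x=0$ as well. We have $|\partial\rho_t/\partial x|\le v$, and $v$ is bounded. Coupling the responses at two values of $x$ therefore shows that the $\psi_f$ of a given horizon have a common Lipschitz constant. Hence
$$\nu_\epsilon[Lf]\to wL(1)\psi_f(1)-L(0)\psi_f(0),$$
uniformly in $f$, in $L\in\{1,\rho_s,p_s\}$, and in $s$ in a compact set.

Put $Z_j(y)=\sup_f\{y\psi_f(1)-\psi_f(0)\}$, the supremum being over horizon $j$. Since $\sup_f\psi_f(1)=jm$,
$$V_j(\nu_\epsilon)\to Z_j(w),\qquad V_j(p_s\nu_\epsilon)\to Z_j(w(1-\lambda)),\qquad V_j(\rho_s\nu_\epsilon)\to w\lambda jm.$$
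By (2.4), $(1+w/\epsilon)\Delta_{j+1}$ converges to $E_{j+1}(\lambda,w)$, where
$$E_{j+1}(\lambda,y)=\lambda\{y(1-\lambda+jm)-1\}+Z_j(y(1-\lambda))-Z_j(y). \tag{3.10}$$
These limits hold with any $y>0$ in place of $w$. Passing to the limit in (2.3) gives
$$Z_{j+1}(y)=Z_j(y)+\int E_{j+1}(\kappa,y)^+\,dG.$$

For $y\le w$ and $j\le n-3$, almost surely $y(1-\kappa+jm)\le w(b-m-\kappa)\le1$. By induction, $Z_j(y)=0$ for $y\le w$ and $j\le n-2$. It follows that
$$Z_{n-1}(y)=\int\kappa\{y(b-\kappa)-1\}^+\,dG\qquad(y\le w).$$
Substituting these values and $1/w=b-a$ in (3.10) gives (3.8) and (3.9). ////

**Theorem 3.3:** Let $n\ge7$, and let $K_1$ and $K_2$ be disjoint compact sets of real numbers. There exist $c$, a two-point prior $R$, and a distribution $G$ whose support is the whole line, such that arm 1 is uniquely optimal for every $s\in K_1$ and arm 2 is uniquely optimal for every $s\in K_2$. The prior may instead be taken to have the whole line as its support.

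In particular, at any fixed horizon $n\ge7$ there is no bound on the number of times the optimal arm can change as $s$ increases.

**Proof:** We arrange that $\Gamma$ equals a prescribed function near zero. Set $a=1/2$, $m=6/25$ and $b=1+(n-2)m\ge11/5$. We shall construct $G$ so that $\int\kappa(1-\kappa)\,dG$ is indeed $m$.

Let $\delta>0$ be small, and choose $c$ so that $\lambda(s)<\delta$ on $K_1\cup K_2$. Choose a smooth function $\chi$ on $[0,\delta]$ that vanishes near 0, is positive on $\lambda(K_1)$, and is negative on $\lambda(K_2)$. Scale it so that $|\chi''|\le2$. Let $\Pi$ be the measure on $(0,\delta]$ with density $2+\chi''$, together with an atom at $\delta$ that brings its total mass to $a+m$. This is possible when $4\delta<a+m$.

Define $\kappa(\ell)=(a-b\ell)/(1-\ell)$, so that $a-\kappa(\ell)=\ell\,(b-\kappa(\ell))$. Let $G_1$ be the measure on values of $\kappa$ obtained as the image of
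$$\frac{\Pi(d\ell)}{\kappa(\ell)(b-\kappa(\ell))}$$
under $\ell\mapsto\kappa(\ell)$. As $\delta\to0$, uniformly in the choice of $\chi$, the support of $G_1$ shrinks to $1/2$ and its mass tends to
$$\pi=\frac{a+m}{a(b-a)}\le\frac{1.48}{1.7}<4m<1.$$
Thus $(m-\pi/4)/(1-\pi)$ lies strictly between 0 and $1/4$. For small $\delta$, we can therefore add one atom in $(1/2,1)$ to $G_1$ and obtain a probability distribution for $\kappa$ under which $\kappa(1-\kappa)$ has mean exactly $m$. Let $G$ be the corresponding distribution of $t$. It has bounded support, and $\kappa\ge a-m$ when $\delta$ is small.

The added atom contributes nothing to the integral in (3.9). For $0<\lambda\le\delta$, then,
$$\begin{aligned}\Gamma(\lambda)&=\lambda(a+m)-\lambda^2-\int\min\{\lambda,\ell\}\,\Pi(d\ell)\\ &=-\lambda^2+\int_0^\lambda(\lambda-\ell)(2+\chi''(\ell))\,d\ell=\chi(\lambda).\end{aligned}$$
By Lemma 3.3, for a small fixed $\epsilon$ the function $\Delta_n(s,R_\epsilon,c)$ has the required signs on $K_1\cup K_2$. By compactness it is bounded away from zero there.

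Finally, mix $G$ with a normal distribution of weight $\eta$, and if desired do the same to the distribution of $\alpha$. By coupling, this changes the worth of every strategy by at most $n(n+1)\eta$, uniformly in $s$. The signs persist when $\eta$ is small. ////

A simpler construction shows how far Theorem 3.2 and Corollary 3.1 can be pushed.

**Proposition 3.1:** Let $G$ be degenerate at $t$, with $(n-2)\kappa(1-\kappa)>1$. There are a covariate value $s<t$ and priors $R,R'$ on the same two points, with $R'$ giving more mass to the larger point, such that
$$\Delta_n(s,R',c)<0<\Delta_n(t,R',c)\qquad\text{and}\qquad\Delta_n(s,R,c)>0.$$

**Proof:** Here $m=\kappa(1-\kappa)$. For $R'$, apply Lemma 3.3 with
$$\kappa<a<\min\{\kappa+m,\ \kappa(n-2)m\}.$$
As $\lambda\to0$ we have $\Gamma(\lambda)/\lambda\to a-\kappa(n-2)m<0$, whereas $\Gamma(\kappa)\ge\kappa m>0$.

For $R$, apply the lemma with $a=\kappa$, which gives a smaller $w$. Then $\Gamma(\lambda)=\lambda(\kappa+m-\lambda)>0$ for $\lambda<\kappa$. Fix $s$ sufficiently negative, and then use the same small $\epsilon$ for both priors. ////

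**Remark:** For $n\ge7$, the proposition applies when $v=1/(n-5)$, because $(n-2)(n-5)>(n-4)^2$. For the priors $R_\epsilon$ we have $\bar x\to0$, so the left side of (3.2) tends to $(n-1)/(n-5)$. Letting $n$ grow shows that Theorem 3.2 is false with any constant greater than 1 in place of $1/10$.

**Example 3.1:** Take $n=7$, $a=7/10$, and $G$ degenerate with $\kappa=2/3$. The limit (3.8) for $j=3$ is $\lambda(1/30-\lambda)$, while
$$\Gamma(\lambda)=\lambda\Big(\frac{83}{90}-\lambda\Big)-\min\Big\{\frac{26\lambda}{27},\frac1{45}\Big\}.$$
At $\lambda=1/50$ the first is positive and the second is negative. For small $\epsilon$, therefore, $\Delta_3(s)>0>\Delta_7(s)$. Hence Theorem 2.1 and Corollary 3.1 have no analogue with three stages in place of two. ////

## 4. Additional comments

Clayton (1987, Section 4) also conjectured a break-even value for the known arm. This is a number $C_n(s,R)$ such that arm 1 is optimal for $c\le C_n(s,R)$ and arm 2 is optimal for $c\ge C_n(s,R)$. He noted that $C_1$ exists, and his Proposition 4.1 gives $C_2$ under a condition on $s$ and $G$. We can settle this question at every horizon.

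**Theorem 4.1:** $C_n(s,R)$ exists for all $s$, $R$ and $G$ if and only if $n\le2$.

**Proof:** In this proof $\rho_s$ and $p_s$ are regarded as functions of $\alpha$, so they do not depend on $c$. The function $\Delta_1$ decreases strictly in $c$ from a positive to a negative limit. This covers $n=1$, and also every degenerate $R$.

Let $n=2$ with $R$ nondegenerate, and put $\bar p=R[p_s]$. Since
$$\Delta_1\le\Delta_2\le\Delta_1+\int R[\rho_sd_t]^+\,dG,$$
the function $\Delta_2$ is positive for very negative $c$ and negative for very large $c$. As in Section 3, it remains to show that it is positive immediately to the left of each root $c_0$.

For every $c$ we have $\Delta_2\ge\Delta_1+\int i\,dG$, with $i$ defined by (2.5). Indeed, $i(t)$ equals the integrand of $I_1$ when $R[p_sd_t]\le0$, and is negative otherwise. At $c_0$ we have $\Delta_1\le0$, so equality holds by Lemma 2.1.

Lowering $c$ cannot lower the first entry of the minimum in (2.5). It lowers the second entry by $\bar p$ times the decrease in $\kappa$. For $t>s$, Lemma 2.1 shows that the second entry strictly exceeds the first at $c_0$. Fatou's lemma now gives
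$$\begin{aligned}\liminf_{c\uparrow c_0}\frac{\Delta_2(s,R,c)}{c_0-c}&\ge\lambda(1-\lambda)-\bar p\int_{t\le s}\kappa(1-\kappa)\,dG\\ &\ge\lambda\Big\{1-\lambda-\bar p\int(1-\kappa)\,dG\Big\},\end{aligned}$$
with $\lambda$ and $\kappa$ evaluated at $c_0$. The expression in braces is positive, because $i(t)\le\kappa\bar p-R[p_s\rho_t]<\kappa\bar p$ and hence
$$0=\Delta_2(s,R,c_0)<1-\bar p-\lambda+\bar p\int\kappa\,dG.$$
This proves that $C_2$ exists.

Now let $k=n-1\ge2$, and let $G$ be degenerate at 0. Choose $c_1<c_2$ so that $\kappa=1/(2k)$ at $c_1$ and $\kappa=2/3$ at $c_2$. Fix $\eta>0$ with $(1-\eta)4^{-k}/12>\eta$. Let $R$ give mass $\eta$ to $\alpha=-2s$ and mass $1-\eta$ to $\alpha=\log3$.

If $L$ is the likelihood of at most $k$ observations at covariate 0, then at both values of $c$,
$$R[Ld_0]\ge(1-\eta)4^{-k}/12-\eta>0.$$
Thus pulling arm 1 throughout attains $V_k(R)$, and $V_k(R)=kR[d_0]$. As $s\to\infty$,
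$$R[d_s]\to-\eta,\qquad V_k(p_sR)\to0,\qquad V_k(\rho_sR)\to k(1-\eta)(\tfrac34-\kappa),$$
$$V_k(R)\to k(1-\eta)(\tfrac34-\kappa)-k\eta\kappa.$$
By (2.4), $\Delta_n\to\eta(k\kappa-1)$. For large $s$, arm 2 is therefore uniquely optimal at $c_1$, and arm 1 is uniquely optimal at the larger value $c_2$. So $C_n(s,R)$ does not exist. ////

As in Theorem 3.3, this example survives a small perturbation giving $G$ full support. In it, the current subject provides a nearly perfect test of whether arm 1 is useless. Improving arm 2 makes that knowledge more valuable while hardly changing the cost of the test.

Clayton's report closes with a conjecture about a model with unknown intercept and slope. Let $\Omega_n(R)$ be the set of covariates at which arm 1 is optimal. Read in this way, the conjecture says that $\Omega_n(R)\subset\Omega_n(R')$ whenever every $\rho(s)$ is stochastically larger under $R'$ than under $R$, after every history. The priors of Proposition 3.1, with the slope fixed at 1, are so ordered, since any history multiplies their odds by the same factor. Taking $\kappa=1/2$ shows that the inclusion can fail for every $n\ge7$.

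Two questions remain. We have not determined whether $\Sigma_n$ exists without restriction for $n=3,4,5,6$. We also do not know the best constant in (3.2), which lies between $1/10$ and 1.

## REFERENCES

Berry, D.A. and Fristedt, B. (1979). Bernoulli one-armed bandits: arbitrary discount sequences. *Ann. Statist.* 7, 1086-1105.

Blackwell, D. (1953). Equivalent comparisons of experiments. *Ann. Math. Statist.* 24, 265-272.

Bradt, R.N., Johnson, S.M. and Karlin, S. (1956). On sequential designs for maximizing the sum of $n$ observations. *Ann. Math. Statist.* 27, 1060-1074.

Clayton, M.K. (1987). Bernoulli bandits with covariates. Technical Report No. 804, Department of Statistics, University of Wisconsin.

Clayton, M.K. (1989). Covariate models for Bernoulli bandits. *Sequential Anal.* 8, 405-426.

Goldenshluger, A. and Zeevi, A. (2009). Woodroofe's one-armed bandit problem revisited. *Ann. Appl. Probab.* 19, 1603-1633.

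Huber, M. (2017). Optimal linear Bernoulli factories for small mean problems. *Methodol. Comput. Appl. Probab.* 19, 631-645.

Kim, D.W., Lai, T.L. and Xu, H. (2021). Multi-armed bandits with covariates: theory and applications. *Statist. Sinica* 31, 2275-2287.

Perchet, V. and Rigollet, P. (2013). The multi-armed bandit problem with covariates. *Ann. Statist.* 41, 693-721.

Sarkar, J. (1991). One-armed bandit problems with covariates. *Ann. Statist.* 19, 1978-2002.

Woodroofe, M. (1979). A one-armed bandit problem with a concomitant variable. *J. Amer. Statist. Assoc.* 74, 799-806.

Wu, H., Guo, X. and Liu, X. (2018). Adaptive exploration-exploitation tradeoff for opportunistic bandits. *Proc. 35th International Conference on Machine Learning.* arXiv:1709.04004.

Yu, Y. (2011). Structural properties of Bayesian bandits with exponential family distributions. arXiv:1103.3089.
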